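\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{corl}{Corollary}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{\textsc{Almost All Linear Regions of a Wide Generic ReLU Layer Are Tiny}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generic ReLU layer with $n$ inputs and $m$ units has $\sum_{j\le n}\binom mj$
linear regions, one for each upper vertex of its Newton polytope.
Charisopoulos and Maragos proposed to count these vertices by random sampling,
at a cost governed by solid angles that they left undetermined. We prove a
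sharp inequality for these angles, valid for \emph{all} weights: if
$m\ge(2+\varepsilon)n$, then
$\sum_R\omega(R)^{p/n}\le\binom mn(C_\varepsilon p/m)^p$ for $1\le p\le n$.
Hence in every such generic layer the median angle is smaller than the mean by
a factor of at least $n!/C^n$, and finding a fixed fraction of the regions
takes $(cm)^n$ samples. Gaussian layers attain these bounds up to the
constants, and the width threshold $2n$ is exact. We also prove a version for
deep networks with any log-concave input distribution. It shows that the
entropy of the activation pattern falls short of the counting bound by a
constant per input dimension and per layer.
\end{abstract}

\section{Introduction}
The number of linear regions is a standard measure of the expressive power of a
piecewise linear network~\cite{MPCB,Raghu,Serra}. Charisopoulos and
Maragos~\cite{CM} identified the regions of a layer with vertices of a Newton
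polytope, and proposed to find the vertices by maximizing Gaussian linear
functionals. A polytope with $N$ vertices needs about $\eta^{-1}\log N$ trials
to reveal all vertices whose normal cones have solid angle at least $\eta$. As
they point out~\cite[Section~4.1]{CM}, the value of $\eta$ that captures a given
fraction of the vertices is unknown. Behind this lies a basic question: how many
of the regions promised by the counting bound can be large enough to be seen?

We answer this question for ReLU layers of width $m\ge(2+\varepsilon)n$. The
results are as follows.
\begin{enumerate}
\item For arbitrary weights and $0<t\le n$, the number of vertices of solid
angle at least $(t/m)^n$ is at most
\[ Ce^{-ct}\binom mn \]
(Theorem~\ref{thm:main} and Corollary~\ref{cor:tail}). The fact that the angles
sum to one gives no information until $t$ is of order $n$.
\item Gaussian layers attain this bound up to the values of the constants
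(Theorem~\ref{thm:gauss}). For $m\le(2-\varepsilon)n$ the phenomenon disappears
(Proposition~\ref{prop:narrow}).
\item A similar inequality, with a weaker exponent, holds for every log-concave
input distribution, and it multiplies over the layers of a deep network
(Theorem~\ref{thm:deep}).
\item For $(Cm/n)^n\le K\le(cm)^n$, the largest expected fraction of the regions
of a generic layer that $K$ trials can find is $\exp(-\Theta(mK^{-1/n}))$. To
find half of them, every generic layer needs at least $c^n\,n!\,N$ trials
(Theorem~\ref{thm:sampling}).
\end{enumerate}

\subsection{Notation and terminology}
Throughout, $d=n+1$ and $\Phi=\binom mn$. We write $|\cdot|$ for the Euclidean
norm, $\Ball$ for the unit ball, $P_F$ for the orthogonal projection onto a
subspace $F$, and $\gamma$ for the standard Gaussian measure. The letter $g$
denotes a standard Gaussian vector and $\zeta$ a standard Gaussian scalar. We
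fix $\varepsilon\in(0,1)$. The positive constants $c,C$ may change from line to
line. They depend only on $\varepsilon$, and on the parameters $\beta,\delta$
in statements that contain them. We often use
$(m/n)^n\le\Phi\le m^n/n!\le(em/n)^n$.

\subsection{Related Work}
The number of cells of a generic arrangement goes back to Schl\"afli;
see~\cite{Cover}. Its product over the layers bounds the number of regions of a
deep network~\cite{Raghu,Serra}, and sharp bounds for maxout layers are given
in~\cite{MRZ}. Exact counting is \#P-hard for one hidden layer~\cite{SHR}.
Recent preprints~\cite{NBC1,NBC2} give approximation schemes for the closely
related count of no-broken-circuit bases. These results do not address the
sizes of the regions.

Sizes have mostly been studied for \emph{random} hyperplanes. When $m/n$ tends
to a limit below $2$, the typical cell has angle $e^{-\Theta(n)}$, with an
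exponent predicted by Gardner and proved by Shcherbina and Tirozzi~\cite{ST}.
The work closest to ours is that of Weigt and Engel~\cite{WE}, who predicted the
distribution of cell sizes by the replica method and found that the exponent of
the most frequent cell becomes infinite at $m/n=2$. Further results on random
cells appear in~\cite{HS,GKT,Bonnet}. We identify the scale of the typical cell
beyond this threshold, and show that no choice of hyperplanes improves it. We
know of no earlier bound of this kind for deterministic arrangements.

Several ingredients of the proofs are classical. Lemma~\ref{lem:sum} is a
weighted form, for generic arrangements, of the projection identity of Klivans
and Swartz~\cite{KS}. The measure $\mu_R$ comes from the conic Steiner
formula~\cite{MT}, and we bound projections using Hadwiger's integral for the
Wills functional~\cite{Had}. Lemma~\ref{lem:dev} is a standard argument from
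learning theory. Counting random cells by their inscribed balls is an idea of
Miles~\cite{Miles}.

\section{Background}
\subsection{Chambers and solid angles}
Consider a layer with units $\max(0,w_i\cdot x+b_i)$, and assume that the
vectors $a_i=(b_i,w_i)\in\R^d$ are nonzero. The hyperplanes $a_i^\perp$ cut
$\R^d$ into closed full-dimensional cones, called \emph{chambers}. These are the
normal cones at the vertices of the Newton polytope $\sum_i[0,a_i]$. The linear
regions correspond to the \emph{upper} chambers, those containing a point with
positive first coordinate~\cite{CM}. The \emph{solid angle} of a chamber $R$ is
$\omega(R)=\gamma(R)$.

We call the layer \emph{generic} if any $d$ or fewer of the vectors
$a_1,\dots,a_m,(1,0,\dots,0)$ are linearly independent. It then has
$2\sum_{j\le n}\binom{m-1}j$ chambers and $\sum_{j\le n}\binom mj$ linear
regions. For $m>n$ we have
\begin{equation}\label{eq:binom}
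\binom m{n-j}\le\Phi\Big(\frac n{m-n}\Big)^j,\qquad 0\le j\le n,
\end{equation}
so both counts lie between $\Phi$ and $C\Phi$ when $m\ge(2+\varepsilon)n$. A
\emph{Gaussian layer} has independent standard Gaussian $a_i$, and is almost
surely generic.

Let $u$ be a unit vector and $Z\subset u^\perp\cap\Ball$. Radial projection of
$u+Z$ onto the sphere has Jacobian at least $2^{-d/2}$, and the sphere has area
at most $2d\vol_n(u^\perp\cap\Ball)$. Therefore
\begin{equation}\label{eq:radial}
\gamma\big(\operatorname{cone}(u+Z)\big)\ge
c^n\frac{\vol_n Z}{\vol_n(u^\perp\cap\Ball)}\ge(c\sqrt n)^n\vol_nZ .
\end{equation}

\subsection{Elements of Probability \& Convex Geometry}
We use the following published results.
\begin{itemize}
\item[(F1)] The expectation of a continuous convex function of the sum of $t$
vectors, drawn from a finite list without replacement, is at most its value for
draws with replacement~\cite{Hoef,GN}.
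\item[(F2)] If $f$ is a function of $t$ independent variables, each of which can
change $f$ by at most $1/t$, then $\Pb(f\ge\E f+x)\le e^{-2tx^2}$~\cite{McD}.
\item[(F3)] For i.i.d.\ unit vectors $u_1,\dots,u_t$, symmetrization and
contraction~\cite{LT} give
$\E\sup_{|x|\le1}\big|\E|u_1\cdot x|-\frac1t\sum_j|u_j\cdot x|\big|\le4/\sqrt t$.
\item[(F4)] The measure of an intersection of origin-symmetric slabs under a
centered Gaussian is at least the product of their measures~\cite{Sidak}.
\item[(F5)] If $A$ is a standard Gaussian $d\times m$ matrix and $T$ is a closed
set of unit vectors, then
$\min_{\lambda\in T}|A\lambda|\ge\sqrt{d-1}-\E\max_{\lambda\in T}g\cdot\lambda-x$
with probability at least $1-e^{-x^2/2}$~\cite{Gordon}.
\item[(F6)] For $0<\alpha<2$ and a symmetric convex body $\Omega\subset\R^n$,
there is an ellipsoid $\mathcal E$ with $\vol\mathcal E\le C_\alpha^n\vol\Omega$
such that, for all $t\ge1$, at most $\exp(C_\alpha n/t^\alpha)$ translates of
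$t\mathcal E$ suffice to cover $\Omega$~\cite[Chapter~7]{Pisier}.
\end{itemize}

\section{Solid Angles of Newton Polytopes}
The proof of the main inequality has two parts. We enclose half the mass of a
chamber in a prism over a simplex, which is attached at a random face of the
chamber. After summing over the chambers, the hyperplanes through that face form
a uniformly random subset of their size. We show that such a subset is badly
conditioned for any weights, which makes the simplex thin. Each part gains a
factor $\sqrt{p/n}$ per dimension.

In Sections~\ref{sec:subsets} and~\ref{sec:prism} the layer is generic and
$m\ge(2+\varepsilon)n$.

\subsection{Random subsets of the weight vectors}\label{sec:subsets}
For $S\subset\{1,\dots,m\}$ with $|S|\le n$, let $V(S)$ be the
$|S|$-dimensional volume of the parallelepiped spanned by $(a_i)_{i\in S}$.
Write the projection of $z\in\R^d$ onto their span as
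$\sum_{i\in S}\lambda_ia_i$, and put
\[
Y(S,z)=\frac1{V(S)\prod_{i\in S}|\lambda_i|},\qquad Y(\emptyset,z)=1 .
\]

\begin{lem}\label{lem:dev}
Let $u_1,\dots,u_M$ be unit vectors, let $T$ be a uniformly random subset of
$t\ge1$ indices, and let $r\ge1$. Put
\[
f=\sup_P\Big|\frac1M\sum_{j=1}^M|Pu_j|-\frac1t\sum_{j\in T}|Pu_j|\Big|,
\]
where $P$ ranges over orthogonal projections of rank at most $r$. Then
$(\E f^r)^{1/r}\le C\sqrt{r/t}$.
\end{lem}
\begin{proof}
The quantity $f^r$ is a convex function of the sum, over $j\in T$, of the
functions $P\mapsto|Pu_j|$. By (F1) we may sample with replacement. We have
$|Pu|=\sqrt{\pi/2}\,\E_g|u\cdot Pg|$ and $\E|Pg|\le\sqrt r$. Hence $f$ is at
most $\sqrt{\pi r/2}$ times the supremum in (F3), and $\E f\le C\sqrt{r/t}$.
Changing one sample changes $f$ by at most $1/t$, so integrating the tail bound
(F2) gives the claim.
\end{proof}

\begin{lem}\label{lem:Y}
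Let $1\le p\le n/8$ and $1\le\ell\le d$. If $S$ is a uniformly random set of
$s=d-\ell$ indices, independent of $g$, then
\[
\E\,Y(S,g)^{2p/n}\le\Big(\frac{C(p+\ell)}n\Big)^p .
\]
\end{lem}
\begin{proof}
List the chosen vectors in random order as $v_1,\dots,v_s$, with coefficients
$\lambda_1,\dots,\lambda_s$. Let $\rho_i$ be the distance from $v_i$ to the span
of $v_1,\dots,v_{i-1}$, so that $V(S)=\prod_i\rho_i$. Put $k=\lceil8p\rceil$ and
$r=k+\ell$. Split $\{1,\dots,s\}$ into $\lceil s/k\rceil\le n/(4p)$ intervals
$J$ of length at most $k$. Then $Y=\prod_JY_J$ with
$Y_J=\prod_{i\in J}(\rho_i|\lambda_i|)^{-1}$, and H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E\,Y^{2p/n}\le\prod_J\big(\E\,Y_J^{1/2}\big)^{4p/n}.
\end{equation}
Fix $J$. Let $T$ be the set of vectors listed after $J$, and let $t=|T|$.

\emph{Averaging over $g$.} For $i\in J$, let $P_i$ be the projection onto the
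orthogonal complement of $\{v_1,\dots,v_{i-1}\}\cup T$. Its rank is
$d-i+1-t\le r$. Put $\xi_i=|P_iv_i|/\rho_i\in(0,1]$. The vectors
$e_i=P_iv_i/|P_iv_i|$, $i\in J$, are orthonormal and lie in the span of
$v_1,\dots,v_s$. They satisfy
\[
e_i\cdot g=|P_iv_i|\lambda_i+\sum_{j\in J,\ j>i}(e_i\cdot v_j)\lambda_j .
\]
So, given the vectors and the $e_j\cdot g$ with $j>i$, the variable
$|P_iv_i|\lambda_i$ is Gaussian with variance one. Since
$\sup_x\E|\zeta+x|^{-1/2}<\infty$, successive integration yields
\begin{equation}\label{eq:avg-g}
\E_gY_J^{1/2}\le C^{|J|}\prod_{i\in J}\xi_i^{1/2}.
\end{equation}

\emph{Averaging over the vectors.} Put
$\bar\xi_i=\E[\xi_i\mid v_1,\dots,v_{i-1},T]$. Condition on
$v_1,\dots,v_{i-1}$. Project the other $M=m-i+1$ weight vectors onto the
orthogonal complement of these, and normalize them to unit vectors
$u_1,\dots,u_M$. Now $T$ is a uniformly random $t$-subset of this list, and
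$P_i$ annihilates its members. Also $M-t>m-s\ge t$. For $t\ge1$ it follows that
\[
\bar\xi_i=\frac1{M-t}\sum_{j=1}^M|P_iu_j|\le2f,
\]
with $f$ as in Lemma~\ref{lem:dev}. Together with $\bar\xi_i\le1$, this gives,
for every $t\ge0$,
\[
(\E\,\bar\xi_i^{\,r})^{1/r}\le C\sqrt{\frac r{r+t}}\le C\sqrt{\frac r{d-i+1}} .
\]
Successive conditioning shows that $\E\prod_{i\in J}(\xi_i/\bar\xi_i)=1$. By
Cauchy--Schwarz, and then H\"older with $|J|\le r$,
\begin{equation}\label{eq:avg-v}
\E\prod_{i\in J}\xi_i^{1/2}\le\Big(\E\prod_{i\in J}\bar\xi_i\Big)^{1/2}
\le\prod_{i\in J}\Big(\frac{Cr}{d-i+1}\Big)^{1/4}.
\end{equation}
Combining \eqref{eq:holder}--\eqref{eq:avg-v} gives
$\E\,Y^{2p/n}\le(C^sr^s\ell!/d!)^{p/n}$. Finally, $\ell!\le r^{\ell-1}$,
$s+\ell-1=n$ and $d!\ge(n/e)^n$, so this is at most $(Cr/n)^p$.
\end{proof}

\subsection{Enclosing a chamber in a prism}\label{sec:prism}
Set
\[
\theta=(1+\varepsilon)^{-1/2},\qquad\sigma=\theta\,\frac{m-n}n .
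\]
Then $\sigma^2\ge1+\varepsilon$ and $\sigma\ge cm/n$. For a chamber $R$, let
$\Pi z$ be the point of $R$ nearest to $z$. Since $R$ is a convex cone,
$z-\Pi z$ is orthogonal to $\Pi z$, and $(\Pi z-z)\cdot x\ge0$ for $x\in R$.
Define a measure on $\R^d$ and its total mass by
\[
d\mu_R=(2\pi)^{-d/2}e^{-Q(z)}\,dz,\qquad
Q(z)=\frac{|\Pi z|^2}{2\sigma^2}+\frac{|z-\Pi z|^2}2,\qquad G_R=\mu_R(\R^d).
\]
Let $\ell_R(z)$ be the dimension of the face of $R$ that contains $\Pi z$ in its
relative interior, and put $\bar\ell_R=G_R^{-1}\int\ell_R\,d\mu_R$. When
$\ell_R(z)\ge1$, the set $S_R(z)=\{i:a_i\cdot\Pi z=0\}$ has $d-\ell_R(z)$
elements.

\begin{lem}\label{lem:sum}
For $p\ge1$, and for the second bound also $p\le n/8$,
\[
\sum_RG_R\bar\ell_R^{\,p}\le\sigma\Phi(Cp)^p,\qquad
\sum_R\int_{\ell_R\ge1}Y(S_R(z),z)^{2p/n}\,d\mu_R\le\sigma\Phi\Big(\frac{Cp}n\Big)^p .
\]
\end{lem}
\begin{proof}
Fix $S$ with $|S|=d-\ell\le n$, and let $F=\bigcap_{i\in S}a_i^\perp$. Write
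$z=y+\sum_{i\in S}\lambda_ia_i$ with $y\in F$. For almost every $z$, all
$\lambda_i$ and all $a_j\cdot y$ with $j\notin S$ are nonzero. For such $z$ we
claim that exactly one chamber has $\ell_R(z)\ge1$ and $S_R(z)=S$.

By the optimality conditions for the nearest point, this happens if and only if
$a_j$ has the sign of $a_j\cdot y$ on $R$ for $j\notin S$, and $a_i$ has the
sign of $-\lambda_i$ on $R$ for $i\in S$. In that case $\Pi z=y$. These signs
are realized near $y$, because the $a_i$ with $i\in S$ are independent. This
proves the claim.

The restrictions of the measures $\mu_R$ to $\{S_R=S\}$ therefore add up to
$\sigma^\ell$ times a Gaussian law, with variance $\sigma^2$ on $F$ and variance
$1$ on $F^\perp$. Note that $Y(S,z)$ depends only on the component of $z$ in
$F^\perp$. By \eqref{eq:binom},
$\sigma^\ell\binom m{d-\ell}\le\sigma\Phi\,\theta^{\ell-1}$. Using Jensen's
inequality for the first sum and Lemma~\ref{lem:Y} for the second, we bound
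them by
\[
\sigma\Phi\sum_{\ell\ge1}\theta^{\ell-1}\ell^p
\qquad\text{and}\qquad
\sigma\Phi\sum_{\ell\ge1}\theta^{\ell-1}\Big(\frac{C(p+\ell)}n\Big)^p .
\]
Both claims follow from $\sum_{\ell\ge1}\theta^{\ell-1}(p+\ell)^p\le(Cp)^p$.
\end{proof}

\begin{lem}\label{lem:prism}
Every chamber has $G_R\ge\sigma/2$. Moreover, on a subset of $\{\ell_R\ge1\}$ of
$\mu_R$-measure at least $G_R/8$,
\begin{equation}\label{eq:prism}
\omega(R)\le\frac{G_R}\sigma\bigg(\frac C\sigma\sqrt{\frac{\bar\ell_R}n}\bigg)^nY(S_R(z),z).
\end{equation}
\end{lem}
\begin{proof}
We drop the subscript $R$. The points that project into the relative interior
of a given face form an orthogonal product of two cones, the face and its normal
cone. Scaling the first factor and using polar coordinates in it, we get
\[
\mu(\ell=j)=\sigma^j\gamma(\ell=j),\qquad\int|\Pi z|^2d\mu=\sigma^2G\bar\ell .
\]
The set $\{\ell=0\}$ is the polar cone of $R$, which lies in a half-space. Thus
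$\mu(\ell=0)\le1/2$ and $\mu(\ell\ge1)\ge\sigma/2$. In particular
$G\ge\sigma/2$ and $\mu(\ell\ge1)\ge G/2$.

\emph{The height.} Let $\bar x\in R$ be the mean of $g$ conditioned on $R$.
Conditioning on a cone does not change the law of $|g|$, so
$|\bar x|\le\sqrt d$. Put $h(z)=(\Pi z-z)\cdot\bar x\ge0$. The function $Q$ is
continuously differentiable, with gradient $\sigma^{-2}\Pi z+z-\Pi z$. Since
$\int\nabla e^{-Q}\,dz=0$,
\[
\int h\,d\mu=\sigma^{-2}\int\Pi z\cdot\bar x\,d\mu\le G\,\frac{\sqrt{d\bar\ell}}\sigma .
\]
By Markov's inequality, the set where $1\le\ell\le8\bar\ell$ and
$h\le4\sqrt{d\bar\ell}/\sigma$ has measure at least
$(\frac12-\frac18-\frac14)G=G/8$.

Fix $z$ in this set. Write $S=S(z)$, $\ell=\ell(z)$, $s=d-\ell$ and
$F=\bigcap_{i\in S}a_i^\perp$. We may assume $Y=Y(S,z)<\infty$. Put
$H=16\sqrt{d\bar\ell}/\sigma$ and
\[
A=\{x\in R:\ |x|\le2\sqrt d,\ \ (\Pi z-z)\cdot x\le H\}.
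\]
Two further applications of Markov's inequality give $\gamma(A)\ge\omega(R)/2$.
The Gaussian density is at most one, so
\begin{equation}\label{eq:product}
\omega(R)\le2\vol_s(P_{F^\perp}A)\vol_\ell(P_FA).
\end{equation}

\emph{The simplex.} For $x\in R$ we have
$(\Pi z-z)\cdot x=\sum_{i\in S}|\lambda_i||a_i\cdot x|$, and the sign of each
$a_i\cdot x$ is fixed. The map $x\mapsto(a_i\cdot x)_{i\in S}$ has Jacobian
$V(S)$ on $F^\perp$. Hence $P_{F^\perp}A$ lies in a simplex, and
\begin{equation}\label{eq:simplex}
\vol_s(P_{F^\perp}A)\le H^sY/s! .
\end{equation}

\emph{The projection onto $F$.} Let $\tau=2\sigma\sqrt d$ and
$\Omega=R\cap\tau\Ball$, so that $\sigma A\subset\Omega$. For every
$y\in\R^d$,
\[
\dist(y,\Omega)^2\ge|y-\Pi y|^2+(|\Pi y|-\tau)_+^2\ge2Q(y)-\frac{\tau^2}{\sigma^2-1}.
\]
The second step is Cauchy--Schwarz applied to
$|\Pi y|\le(|\Pi y|-\tau)_++\tau$. Since $\tau^2/(\sigma^2-1)\le Cd$, we obtain
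$\int e^{-\dist(y,\Omega)^2/2}dy\le C^dG$. Every translate of $F^\perp$ that
meets $\Omega$ contributes at least $(2\pi)^{s/2}\ge1$ to this integral. So
$\vol_\ell(P_F\Omega)\le C^dG$, and
\begin{equation}\label{eq:shadow}
\vol_\ell(P_FA)\le C^dG\sigma^{-\ell}.
\end{equation}

Insert \eqref{eq:simplex} and \eqref{eq:shadow} into \eqref{eq:product}, and use
$d^s/s!\le e^d$. This gives
\[
\omega(R)\le C^dG\sigma^{-d}(\bar\ell/d)^{s/2}\,Y .
\]
As $n-s\le8\bar\ell$, replacing the exponent $s/2$ by $n/2$ costs a factor of at
most $(d/\bar\ell)^{4\bar\ell}\le e^{4d/e}$. This proves \eqref{eq:prism}.
\end{proof}

\subsection{Upper bounds for ReLU layers}
\begin{thrm}\label{thm:main}
Let $m\ge(2+\varepsilon)n$. For any $m$ hyperplanes through the origin of
$\R^{n+1}$ and any real $1\le p\le n$, the chambers satisfy
\[
\sum_R\omega(R)^{p/n}\le\binom mn\Big(\frac{Cp}m\Big)^p ,
\]
where $C$ depends only on $\varepsilon$.
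\end{thrm}
\begin{proof}
The Gaussian measure of each sign pattern is continuous in the nonzero vectors
$a_i$, so we may assume the layer generic. If $p>n/8$, concavity gives
\[
\sum_R\omega(R)^{p/n}\le(C\Phi)^{1-p/n}\le C\Phi(n/m)^p\le C\Phi(8p/m)^p .
\]
Let $p\le n/8$. Raise \eqref{eq:prism} to the power $p/n$, noting that
$(G_R/\sigma)^{p/n}\le2G_R/\sigma$ because $2G_R/\sigma\ge1$. Averaging over the
set in Lemma~\ref{lem:prism} gives
\[
\omega(R)^{p/n}\le\frac{16}\sigma\Big(\frac C\sigma\Big)^p
\int_{\ell_R\ge1}\Big(\frac{\bar\ell_R}n\Big)^{p/2}Y(S_R(z),z)^{p/n}\,d\mu_R .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:sum}, these integrals sum over $R$ to at
most $\sigma\Phi(Cp/n)^p$. The theorem follows since $\sigma n\ge cm$.
\end{proof}

\begin{corl}\label{cor:tail}
Let $m\ge(2+\varepsilon)n$ and $0<t\le n$. Every layer satisfies
\[
\sum_R\min\{1,(m/t)^n\omega(R)\}\le Ce^{-ct}\Phi .
\]
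In particular, at most $Ce^{-ct}\Phi$ chambers have solid angle at least
$(t/m)^n$.
\end{corl}
\begin{proof}
Let $C_1\ge1$ be the constant of Theorem~\ref{thm:main}, and put
$p=t/(eC_1)\le n$. If $p\ge1$, the inequality $\min\{1,x\}\le x^{p/n}$ bounds
the sum by $\Phi(C_1p/t)^p=\Phi e^{-p}$. If $p<1$, use that there are at most
$C\Phi$ chambers.
\end{proof}

For a generic layer, the case $p=1$ says that the average of $\omega(R)^{1/n}$
is at most $C/m$. The median angle is thus at most $(2C/m)^n$, whereas the mean
angle is at least $c\,n!/m^n$.

\subsection{Lower bounds for Gaussian layers}
\begin{lem}\label{lem:ball}
Let $u$ be a unit vector in the interior of a chamber $R$, and let $a_i'$ be the
projection of $a_i$ onto $u^\perp$. For $0<x\le1$,
\[
\omega(R)\ge(cx)^ne^{-CW},\qquad W=\frac{x^2}n\sum_{i=1}^m\frac{|a_i'|^2}{(a_i\cdot u)^2}.
\]
\end{lem}
\begin{proof}
Fix an orthonormal basis of $u^\perp$. Let $Z$ consist of the $z\in u^\perp$
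whose coordinates are at most $x/\sqrt n$ in absolute value and which satisfy
$|a_i'\cdot z|\le|a_i\cdot u|$ for all $i$. Then $Z\subset\Ball$ and
$u+Z\subset R$. We have $\Pb(|\zeta|\le v)\ge e^{-C/v^2}$ for all $v>0$. By
(F4), the centered Gaussian on $u^\perp$ with variance $x^2/n$ gives $Z$ measure
at least $2^{-n}e^{-CW}$. Its density is at most $(\sqrt n/x)^n$, so
$\vol_nZ\ge(x/(2\sqrt n))^ne^{-CW}$. Now apply \eqref{eq:radial}.
\end{proof}

For a chamber with sign vector $y$, let $\tau u$, with $|u|=1$, be the point of
$\conv\{y_ia_i\}$ nearest to the origin. We call $\tau>0$ the \emph{margin}. It
satisfies $y_ia_i\cdot u\ge\tau$ for all $i$.

\begin{thrm}\label{thm:gauss}
For every $\delta\in(0,1)$ there is $c>0$ with the following property. If $m>n$
and $0<t\le n$, then the expected fraction of the chambers of a Gaussian layer
that have solid angle at least $(ct/m)^n$ is at least $(1-\delta)e^{-2t}$.
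\end{thrm}
\begin{proof}
Take a set $S$ of $s$ indices, $1\le s\le d$, with signs $(y_i)_{i\in S}$. Let
$\tau u$ be the point nearest to the origin in the affine hull of the vectors
$v_i=y_ia_i$, $i\in S$. Consider the events
\[
A_1=\{\tau u\in\operatorname{relint}\conv\{v_i\}\},\qquad
A_2=\{|a_j\cdot u|>\tau\text{ for all }j\notin S\}.
\]
Equality $|a_j\cdot u|=\tau$ with $j\notin S$ has probability zero. Hence, by
Carath\'eodory's theorem, the chambers are almost surely in bijection with the
signed sets for which both events hold, and $\tau$ is the margin. The number of
chambers is almost surely constant. So the law of a layer with a uniformly
chosen chamber is a mixture of Gaussian laws conditioned on events
$A_1\cap A_2$. It suffices to prove the bound under each of these laws.

Before conditioning, the centroid $\bar v$ is independent of the differences
$v_i-\bar v$. Let $U$ be their span, of dimension $s-1$. Then
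\[
\tau u=P_{U^\perp}\bar v,\qquad v_i-\tau u=(v_i-\bar v)+P_U\bar v .
\]
Thus $s\tau^2$ is $\chi^2_{d-s+1}$-distributed and independent of the family
$(v_i-\tau u)_{i\in S}$, which determines $A_1$. Choose an orthonormal basis of
$U$ depending only on $U$. The differences and the coordinates of
$\sqrt s\,P_U\bar v$ form a standard Gaussian vector of dimension $(s-1)(d+1)$.
Its squared norm is $\sum_{i\in S}|a_i'|^2$, and $A_1$ is invariant under
scaling this vector.

Consequently, under the conditioned law:
\begin{itemize}
\item $\tau$ has density $f(\tau)$ proportional to
$\tau^{d-s}e^{-s\tau^2/2}\,\Pb(|\zeta|>\tau)^{m-s}$;
\item $\sum_{i\in S}|a_i'|^2$ is independent of $\tau$ and has mean at most $d^2$;
\item given the $v_i$, for $j\notin S$ the vector $a_j'$ is standard Gaussian in
$u^\perp$, and $a_j\cdot u$ is an independent copy of $\zeta$ conditioned on
$|\zeta|>\tau$.
\end{itemize}
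The Gaussian hazard rate at $\tau\ge0$ is at most $1+\tau$, so
$(\log f)'\ge-m(1+\tau)$. Hence $\tau$ stochastically dominates a variable
$\tau_0\ge0$ with density proportional to $e^{-m(\tau+\tau^2/2)}$, and
$\E\tau_0\le1/m\le1/2$. With $x=t/m\le1$, Jensen's inequality gives
\[
\Pb(\tau>x)\ge\Pb(\tau_0>x)=\E\,e^{-mx(1+x/2+\tau_0)}\ge e^{-2t}.
\]
For $\tau>x$ we have $\E[\zeta^{-2}\mid|\zeta|>\tau]\le C/x$. The quantity $W$
of Lemma~\ref{lem:ball} therefore satisfies
$\E[W\mid\tau>x]\le d^2/n+Cmx\le Cn$. So $W\le Cn/\delta$ with conditional
probability at least $1-\delta$, and Lemma~\ref{lem:ball} finishes the proof.
\end{proof}

Taking $t=p$ shows that Theorem~\ref{thm:main} is sharp for all $m,n,p$ in its
range, apart from the value of $C$. The condition on the width is also needed.

\begin{prop}\label{prop:narrow}
If $m\le(2-\varepsilon)n$ and $n\to\infty$, a Gaussian layer has on average
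$(1-o(1))2^m$ chambers of solid angle at least $c^n$.
\end{prop}
\begin{proof}
Fix a sign vector $y$. Apply (F5) to the matrix with columns $y_ia_i$ and the
set $T$ of nonnegative unit vectors, for which
$\E\max_{\lambda\in T}g\cdot\lambda\le\sqrt{m/2}$. With probability $1-o(1)$ we
get $|\sum_i\lambda_iy_ia_i|\ge c\sqrt n\,|\lambda|$ for all $\lambda\ge0$. A
probability vector has norm at least $m^{-1/2}$, so $y$ is then a chamber with
margin at least $c$. Also $\max_i|a_i|\le2\sqrt d$ with probability $1-o(1)$.
Lemma~\ref{lem:ball} applies with $x=1$ and $W\le Cn$.
\end{proof}

\subsection{Upper bounds for deep networks}
Consider a ReLU network with $n$ inputs and $L$ hidden layers of widths
$m_1,\dots,m_L$. An \emph{activation region} is the set of all inputs with a
given pattern of active units. It is convex. Put
$\Phi_L=\prod_{i=1}^L\binom{m_i}n$. When all $m_i\ge(2+\varepsilon)n$, the usual
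product bound on the number of regions~\cite{Raghu,Serra} lies between $\Phi_L$
and $C^L\Phi_L$.

\begin{thrm}\label{thm:deep}
Let $0<\beta<1/2$ and let all $m_i\ge(2+\varepsilon)n$. For any weights, any
probability measure $\nu$ with a log-concave density on $\R^n$, and any
$1/n\le q\le1$, the activation regions satisfy
\begin{equation}\label{eq:deep}
\sum_R\nu(R)^q\le\Phi_L^{1-q}\,(Cq^\beta)^{qnL}.
\end{equation}
If $L=1$ and $\nu$ is Gaussian, or uniform on an ellipsoid or a box, then
\eqref{eq:deep} holds with $\beta=1$.
\end{thrm}
\begin{proof}
First let $L=1$. Fix an affine arrangement of $m$ hyperplanes, and write
$\Sigma(\nu)=\sum_R\nu(R)^q$. The functional $\Sigma$ is monotone, subadditive
and homogeneous of degree $q$. Let $\nu_\Omega$ denote the uniform distribution
on $\Omega$.

\emph{Ellipsoids.} An affine change of variables reduces to the unit ball. By
\eqref{eq:radial}, the mass of a region is at most $C^n$ times the solid angle
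of its chamber. Theorem~\ref{thm:main} with $p=qn$, together with
$n/m\le e\Phi^{-1/n}$, gives $\Sigma(\nu_{\mathcal E})\le\Phi^{1-q}(Cq)^{qn}$
for every ellipsoid $\mathcal E$. A box lies in an ellipsoid of at most $C^n$
times its volume, so the same bound holds for boxes.

\emph{Convex bodies.} Given $\Omega$, apply (F6) to $\Omega-\Omega$, whose
volume is at most $4^n\vol\Omega$ by the Rogers--Shephard inequality. Take
$\alpha=1/(1-\beta)$ and $t=q^{\beta-1}$. Then at most $e^{Cqn}$ translates
$\mathcal E_j$ of $t\mathcal E$ cover $\Omega$, and
$\nu_\Omega\le(Ct)^n\sum_j\nu_{\mathcal E_j}$. Hence
\[
\Sigma(\nu_\Omega)\le e^{Cqn}(Ct)^{qn}\Phi^{1-q}(Cq)^{qn}\le\Phi^{1-q}(Cq^\beta)^{qn}.
\]

\emph{Log-concave measures.} Let $f$ be the upper semicontinuous version of the
density, translated so that its maximum is at $0$. The convex bodies
$\Omega_j=\{f\ge e^{-jn}f(0)\}$ satisfy $\Omega_j\subset j\Omega_1$ and
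$f(0)\vol\Omega_1\le e^n$. It follows that
$\nu\le\sum_{j\ge1}(je^{2-j})^n\nu_{\Omega_j}$. Since $qn\ge1$, we have
$\sum_j(je^{2-j})^{qn}\le C^{qn}$, which proves \eqref{eq:deep} for $L=1$. If
$\nu$ is Gaussian, the $\Omega_j$ are ellipsoids and we may take $\beta=1$.

\emph{Depth.} Let $R$ be a region of the first $L-1$ layers with $\nu(R)>0$. On
$R$ the preactivations of layer $L$ are affine. Up to null sets, they cut $R$ by
at most $m_L$ hyperplanes, and adding hyperplanes can only increase $\Sigma$.
The measure $\nu$ conditioned on $R$ is log-concave. By the case $L=1$, the
subregions of $R$ contribute at most
$\nu(R)^q\binom{m_L}n^{1-q}(Cq^\beta)^{qn}$. Induction completes the proof.
\end{proof}

\begin{corl}\label{cor:entropy}
If all $m_i\ge(2+\varepsilon)n$ and $n\ge C$, then for any weights and any input
with a log-concave density, the Shannon entropy of the activation pattern is at
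most $\log\Phi_L-cnL$.
\end{corl}
\begin{proof}
Take $\beta=1/4$, and choose the constant $q$ so that $Cq^\beta=1/e$ in
\eqref{eq:deep}. By Jensen's inequality, the entropy is at most
$(1-q)^{-1}\log\sum_R\nu(R)^q\le\log\Phi_L-qnL$.
\end{proof}

\section{Counting linear regions by sampling}
The method of~\cite{CM} performs $K$ independent trials, each with a fresh
Gaussian vector $g\in\R^d$. Its first version records the chambers containing
$g$ and $-g$. Its second version, for the upper hull, uses only the one of
$\pm g$ with positive first coordinate. For either version, let $X_K$ be the
number of distinct chambers recorded. Let $N$ be the number it aims to find:
all chambers for the first version, and the upper ones for the second.

\begin{thrm}\label{thm:sampling}
Let $m\ge(2+\varepsilon)n$.
\begin{enumerate}
\item For every generic layer,
$\E X_K\le CN\exp(-c\min\{n,mK^{-1/n}\})$. Moreover, $\E X_K\ge N/2$ requires
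$K\ge(cm)^n$, and hence $K\ge c^n\,n!\,N$.
\item For a Gaussian layer and $K\ge(Cm/n)^n$, we have
$\E X_K\ge\frac14N\exp(-CmK^{-1/n})$. For each $\delta>0$, we have
$\E X_K\ge(1-\delta)N$ once $K\ge(C_\delta m)^n$.
\end{enumerate}
If instead $m\le(2-\varepsilon)n$, then $C^n$ trials give $\E X_K=(1-o(1))N$ for
a Gaussian layer.
\end{thrm}
\begin{proof}
A chamber $R$ is recorded with probability at most $\min\{1,2K\omega(R)\}$, and
$\Phi\le N\le C\Phi$. Corollary~\ref{cor:tail} with $t=\min\{n,mK^{-1/n}\}$
gives the first bound. Theorem~\ref{thm:main} with $p=1$ gives
$\E X_K\le CNK^{1/n}/m$, which yields the rest of part~1.

In the first version, a chamber is missed with probability at most
$e^{-K\omega(R)}$. For the first claim of part~2, apply Theorem~\ref{thm:gauss}
with $\delta=1/2$ and $(ct/m)^n=1/K$. For the second, apply it with both
parameters equal to $\delta/4$, and take $K(ct/m)^n\ge\log(4/\delta)$. The
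statement about narrow layers follows in the same way from
Proposition~\ref{prop:narrow}.

For the second version, add the hyperplane with normal $(1,0,\dots,0)$. After a
uniformly random rotation, the arrangement has the law of a Gaussian layer with
$m+1$ units. The linear regions correspond to its antipodal pairs of chambers
$\pm R$, and a trial finds a given region with probability $2\omega(R)$. So the
same argument applies.
\end{proof}

Part~1 also holds when $g$ has any nondegenerate covariance, since the
covariance can be absorbed into the weights in Theorem~\ref{thm:main}. Linear
preconditioning therefore cannot help, even if it depends on the layer. For deep
networks we have the following bound.

\begin{corl}
In the setting of Theorem~\ref{thm:deep}, let $1\le v\le cn^\beta$. Then
$K\le v^{nL}\Phi_L$ inputs drawn from $\nu$ visit on average at most
$\Phi_L\exp(-cnL\,v^{-1/\beta})$ activation regions.
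\end{corl}
\begin{proof}
The average is at most $K^q\sum_R\nu(R)^q\le\Phi_L(Cvq^\beta)^{qnL}$. Choose
$q=(eCv)^{-1/\beta}$, which lies in $[1/n,1]$.
\end{proof}

\section{Conclusion}
Beyond width $(2+\varepsilon)n$, a ReLU layer can reach the maximal number of
linear regions only by making most of them superexponentially small. The angle
$\eta$ that captures a fixed fraction of the regions is at most $(C/m)^n$ for
every generic layer, and Gaussian layers attain this order. The resulting lower
bound concerns methods that count the distinct regions they sample. It does not
apply to algorithms that work directly with the weights.

Three questions remain open here. We do not know whether
Theorem~\ref{thm:deep} holds with $\beta=1$ for all log-concave measures. Our
constants degenerate in the window $m=2n+o(n)$. Finally, the proof of
Lemma~\ref{lem:sum} is specific to hyperplane arrangements, and we have no sharp
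analogue for maxout layers of rank three or more.

\end{document}
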